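# THE ITERATIVE *I*-PROJECTION PROCEDURE FOR SUBMODULAR CONSTRAINTS: ARBITRARY SPACES AND PAIRS OF DISJOINT SETS

Claude

*Autonomous unpublished manuscript*

Dykstra (1985) proved that his cyclic procedure finds the $I$-projection of $R$ onto $\bigcap_1^t\mathscr E_i$ when the sample space is finite, the intersection has a member of finite divergence, and the iterates obey a limiting condition. We remove the first and third assumptions for sets defined by submodular bounds on probabilities, such as stochastic bounds on margins. These may be combined with nondegenerate convex constraints on finitely many bounded moments.

For two submodular sets we also allow the intersection to be empty. Under a positivity and finite divergence assumption, the Hellinger distance between successive iterates decreases to the distance between the sets. If some closest pair has a geometric mean of finite divergence from $R$, the iterates converge in variation to the closest pair for which that divergence is least. This pair is least favorable in the sense of Huber and Strassen.

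*Key words and phrases.* $I$-projections, iterative projections, submodularity, stochastic ordering, inconsistent constraints, least favorable pairs.

**1. Introduction.** Fix a probability space $(\mathscr X,\mathscr F,R)$. By a *distribution* we always mean a probability measure absolutely continuous with respect to $R$, and we identify it with its density. Thus $R$ becomes $r\equiv1$. Integrals are taken with respect to $R$, $p(B)$ stands for $\int_Bp$, and "closed" means closed in variation. For a finite measurable $s\ge0$, not necessarily integrable, put

$$I(p\|s)=\int p\ln(p/s)$$

if $p\ll s$ and the negative part of the integrand is integrable. Put $I(p\|s)=\infty$ if $p\ll s$ fails. The $I$-projection of $s$ onto a convex set is the member at which $I(\cdot\|s)$ has a finite minimum.

Dykstra (1985) approaches the $I$-projection of $r$ onto $\mathscr E=\bigcap_1^t\mathscr E_i$ through the $I$-projections $p_{n,i}$ of corrected measures $s_{n,i}$ onto the separate closed, convex sets $\mathscr E_i$. His Theorem 2.1 gives convergence when $\mathscr X$ is finite, some $v\in\mathscr E$ has $I(v\|r)<\infty$, and

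$$\liminf_j\int(p_{n_j,i}-p)\ln(p_{n_j,i}/s_{n_j,i})\ge0,\qquad 1\le i\le t,\tag{1.1}$$

along a subsequence converging to some $p$. He conjectured that (1.1) is automatic, and his Corollary 2.1 shows that boundedness of $\int s_{n,i}$ suffices.

For finite $\mathscr X$, Winkler (1990) states that (1.1) can be omitted; we make no use of this. Bauschke and Lewis (2000) prove convergence on a finite space when $\mathscr E$ has a strictly positive member. On general spaces, Bhattacharya (2006) assumes that $\int s_{n,i}$ and $\int p_{n,i}\ln s_{n,i}$ are bounded above and that the dual iterates are uniformly integrable. The first of these assumptions can fail for stochastic bounds on normal margins (Section 4). For two prescribed margins, see Rüschendorf (1995) and Brannan and Gerolin (2027).

All of this work supposes that the constraints are consistent. For two disjoint sets, Bauschke and Borwein (1994) describe the least squares version of the procedure, and Jegelka, Bach and Sra (2013) use Euclidean projections between submodular polytopes. For $I$-projections, the limit theorems known to us concern a finite table with two prescribed margins (Gietl and Reffel, 2013, building on Csiszár and Tusnády, 1984; Baradat and Ventre, 2022). Baradat and Ventre show that the geometric mean of the two limits solves a relaxed problem, and they expect convergence to persist on Polish spaces.

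We replace conditions on the iterates by conditions on the sets. Let $\mathscr L\subset\mathscr F$ be closed under finite unions and intersections, and let $\kappa:\mathscr L\to\mathbb R$ satisfy $\kappa(B\cup C)+\kappa(B\cap C)\le\kappa(B)+\kappa(C)$. We call the closed, convex set of distributions

$$\{p;\ p(B)\le\kappa(B)\text{ for all }B\in\mathscr L\}$$

*submodular*. The class contains the sets of distributions dominated by the 2-alternating capacities of Huber and Strassen (1973). No topology or continuity is assumed here.

We say that a closed, convex set is of *finite type* if membership of $p$ depends only on the integrals $\int pf$, $f\in\mathscr H$, where $\mathscr H\subset L^\infty(R)$ is a finite dimensional space containing the constants. On a finite $\mathscr X$, every closed, convex set is of finite type.

Theorem 2.1 below establishes convergence, and (1.1), on an arbitrary space for finitely many sets, each submodular or of nondegenerate finite type, with a common member of finite divergence. Theorem 3.1, our main result, identifies the limits for two submodular sets which need not meet. Proposition 3.1 shows that submodularity cannot be dropped there. We do not treat arbitrary convex sets on infinite spaces, or more than two inconsistent sets.

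Several standard facts will be used. For distributions $p,q,m$,

$$\tfrac14\|p-q\|_1^2\le\|\sqrt p-\sqrt q\|_2^2\le I(p\|q),\tag{1.2}$$

$$\int qe^f\le1,\quad I(m\|q)<\infty\quad\Longrightarrow\quad\int mf^+<\infty,\quad\int mf\le I(m\|q).\tag{1.3}$$

In the weak topology of $L^1(R)$, closed, convex sets are closed, $I(p\|q)$ is jointly lower semicontinuous, and $\int\mu\ln\mu$ is lower semicontinuous in $\mu\ge0$. An upper bound on $\int\mu\ln\mu$ gives uniform integrability, and hence weakly convergent subsequences. We also need the following result of Csiszár (1975).

THEOREM 1.1 (Csiszár). *If $s$ is integrable and $q$ is its $I$-projection onto a convex set $\mathscr E$, then $I(p\|s)\ge I(p\|q)+I(q\|s)$ for all $p\in\mathscr E$.*

**2. The procedure.** We write Dykstra's procedure in logarithmic form. Points at which an iterate vanishes remain excluded afterwards.

ALGORITHM. Start from $p_{1,0}=r$ and $y_{0,i}=0$. In cycle $n=1,2,\dots$, do the following for $i=1,\dots,t$, and then put $p_{n+1,0}=p_{n,t}$.

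1. Form $s_{n,i}=p_{n,i-1}\exp(-y_{n-1,i})$.
2. Take $p_{n,i}$ to be the $I$-projection of $s_{n,i}$ onto $\mathscr E_i$.
3. Store the correction $y_{n,i}=\ln(p_{n,i}/s_{n,i})$ on $\{p_{n,i}>0\}$, with $y_{n,i}=0$ elsewhere.

Each iterate is absolutely continuous with respect to its predecessors. On $\{p_{n,i}>0\}$,

$$h_{n,i}:=\ln\frac{p_{n,i}}{p_{n,i-1}}=y_{n,i}-y_{n-1,i},\qquad\ln p_{n,i}=\sum_{j\le i}y_{n,j}+\sum_{j>i}y_{n-1,j}.\tag{2.1}$$

Since $s_{n,i}$ may have infinite mass, even the existence of the iterates requires proof. Our first two lemmas carry over to general spaces facts familiar for finite submodular polytopes (Edmonds, 1970; Fujishige, 1980). The second is also related to the stochastic ordering in Huber and Strassen (1973).

LEMMA 2.1. *Let $\mathscr E$ be submodular, $p,q\in\mathscr E$ and $A\in\mathscr F$. There is a $q'\in\mathscr E$ with $q'(A)\ge p(A)$ and*

$$q\le q'\le\max(p,q)\ \text{ on }A,\qquad\min(p,q)\le q'\le q\ \text{ on }A^c.\tag{2.2}$$

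PROOF. The distributions obeying (2.2) form a weakly compact set, and the other requirements are weakly closed. Finitely many members of $\mathscr L$ generate a finite lattice, so by the finite intersection property we may take $\mathscr L$ finite. Let $q'$ maximize $q'(A)$ over the members of $\mathscr E$ obeying (2.2), of which $q$ is one.

Consider the partition generated by $\mathscr L$ and $A$. Call a cell $C\subset A$ *short* if $q'(C)<p(C)$, and a cell $D\subset A^c$ *long* if $q'(D)>p(D)$. If either kind is absent, then $q'(A)\ge p(A)$.

Otherwise, a little mass can be moved from any long $D$ to any short $C$ without violating (2.2). By maximality, some $B_{CD}\in\mathscr L$ with $q'(B_{CD})=\kappa(B_{CD})$ contains $C$ and misses $D$. Submodularity shows that the sets on which $q'=\kappa$ are closed under unions and intersections. Hence $T=\bigcup_C\bigcap_DB_{CD}$ satisfies $p(T)\le\kappa(T)=q'(T)$. It contains all short cells and no long cell, so

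$$(p-q')(A)=(p-q')(T)+(p-q')(A\setminus T)-(p-q')(T\setminus A)\le0.\qquad\square$$

LEMMA 2.2. *Let $\mathscr E$ be submodular, and suppose $I(\cdot\|s)$ is defined on $\mathscr E$ and has a finite minimum at $q$. Put $y=\ln(q/s)$. Then every $p\in\mathscr E$ with $p\ll s$ satisfies $p\ll q$ and*

$$p(y<x)\le q(y<x)\quad\text{for all real }x.\tag{2.3}$$

*Consequently $\int py\ge\int qy$, and $\int p\,\phi(y)\le\int q\,\phi(y)$ for every nonincreasing $\phi\ge0$.*

PROOF. Work on $\{s>0\}$, with $y=-\infty$ where $q=0$. If (2.3) fails, then for large $K$ the set

$$A=\{y<x\}\setminus\{p>\max(q,Ks)\}$$

has $p(A)>q(A)$. Take $q'$ from Lemma 2.1 and put $u=q'-q$, so that $\int u^+=\int u^->0$. Where $u>0$ we have $y<x$ and $q'\le Ks$. Where $u<0$ we are outside $A$ with $p<q$, and so $y\ge x$.

Let $q_\varepsilon=q+\varepsilon u\in\mathscr E$, $0<\varepsilon\le\frac12$. By convexity, $\varepsilon^{-1}[q_\varepsilon\ln(q_\varepsilon/s)-q\ln(q/s)]$ is at most $u^+(1+\ln K)-u^-(1+x-\ln2)$, and it decreases to $u(1+y)$ as $\varepsilon\downarrow0$. Since $\int u(1+y)<0$, monotone convergence contradicts the minimality of $q$. This proves (2.3). Letting $x\to-\infty$ gives $p\ll q$. $\square$

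LEMMA 2.3. *Let $\mathscr E$ be of finite type, let $q$ be the $I$-projection of an integrable $s$ onto $\mathscr E$, and put $y=\ln(q/s)$. Then $y$ agrees $q$-a.e. with a member of $\mathscr H$, and $\int py\ge\int qy$ for all $p\in\mathscr E$ with $p\ll q$.*

PROOF. If $g$ is bounded and $\int qgf=0$ for all $f\in\mathscr H$, then $q(1+\varepsilon g)\in\mathscr E$ for small $|\varepsilon|$. Differentiating the divergence gives $\int qgy=0$. As $\mathscr H$ is closed in $L^1(q)$, the first assertion follows.

Given $p$, choose $g\in\mathscr H$ with $\int qgf=\int(p-q)f$ for all $f\in\mathscr H$, which is possible because $p\ll q$. For small $\varepsilon>0$ the distribution $q(1+\varepsilon g)$ has the moments of $(1-\varepsilon)q+\varepsilon p$, and so lies in $\mathscr E$. Hence $0\le\int qgy=\int(p-q)y$. $\square$

The following assumption does not require the sets to meet:

$$\text{there are }v_i\in\mathscr E_i\text{ with }I(v_i\|r)<\infty\text{ and }I(v_i\|v_j)<\infty\text{ for all }i,j.\tag{2.4}$$

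LEMMA 2.4. *Let each $\mathscr E_i$ be submodular or of finite type, and assume (2.4). Then every $p_{n,i}$ exists uniquely, and $v_j\ll p_{n,i}$ for all $j$. For $p\in\mathscr E_i$ with $p\ll p_{n,i}$,*

$$\int py_{n,i}\ge\int p_{n,i}y_{n,i}=I(p_{n,i}\|s_{n,i}).\tag{2.5}$$

*If $\mathscr E_i$ is of finite type, $y_{n,i}$ is bounded. If it is submodular, the same $p$ satisfy*

$$\int p\exp(-y_{n,i}/n)\le1.\tag{2.6}$$

PROOF. We use induction over the steps. Only the closed, convex set $F=\{p\in\mathscr E_i;\ p\ll p_{n,i-1}\}$ matters at step $(n,i)$. Either $y_{n-1,i}$ is bounded, or it obeys (2.6) on $F$. In both cases $\int p(y_{n-1,i}+K)^-\to0$ uniformly on $F$ as $K\to\infty$. With Fatou's lemma, this shows that

$$I(p\|s_{n,i})=I(p\|p_{n,i-1})+\int py_{n-1,i}\tag{2.7}$$

is defined, bounded below and lower semicontinuous on $F$.

Next, $v_i\in F$, and every earlier correction has $\int v_iy_{l,j}^-<\infty$. Indeed, either $y_{l,j}$ is bounded, or (1.3) applies with $m=v_i$, $q=v_j$ and $f=-y_{l,j}/l$. By (2.1), $\ln s_{n,i}$ is a sum of such corrections on $\{s_{n,i}>0\}$, so $I(v_i\|s_{n,i})<\infty$.

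With $\bar p=(p+p')/2$, Csiszár's parallelogram identity reads

$$I(p\|s_{n,i})+I(p'\|s_{n,i})-2I(\bar p\|s_{n,i})=I(p\|\bar p)+I(p'\|\bar p).$$

By (1.2), minimizing sequences are therefore Cauchy, and $p_{n,i}$ exists uniquely. Lemma 2.2, or Lemma 2.3 with Theorem 1.1, gives (2.5), the relation $v_i\ll p_{n,i}$, and boundedness in the finite type case. By (2.4), $v_j\ll v_i$ for every $j$.

By Lemma 2.2 it is enough to prove (2.6) for $p=p_{n,i}$. We have $\int p_{n,i}e^{-h_{n,i}}\le1$, which settles $n=1$. For $n>1$, Hölder's inequality gives

$$\int p_{n,i}e^{-y_{n,i}/n}\le\Big(\int p_{n,i}e^{-y_{n-1,i}/(n-1)}\Big)^{1-1/n}\Big(\int p_{n,i}e^{-h_{n,i}}\Big)^{1/n}\le1.\qquad\square$$

THEOREM 2.1. *Let $\mathscr X$ be arbitrary, and let $v\in\mathscr E=\bigcap_1^t\mathscr E_i$ have $I(v\|r)<\infty$. Suppose that for each $i$ one of the following holds:*

(a) *$\mathscr E_i$ is submodular;*

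(b) *$\mathscr E_i$ is of finite type and nondegenerate, meaning that no nonzero member of its space $\mathscr H_i$ vanishes $v$-a.e.;*

(c) *$\mathscr E_i$ is of finite type and $\sup_n\int s_{n,i}<\infty$.*

*Then the $I$-projection $p^*$ of $r$ onto $\mathscr E$ satisfies $I(p^*\|p_{n,i})\to0$ for every $i$. In particular, $p_{n,i}\to p^*$ in variation.*

On a finite space, (c) recovers Dykstra's Corollary 2.1, and (b) recovers the case of a strictly positive feasible point. The proof begins with Dykstra's monotonicity argument. It then balances the growth of the corrections against the size of the steps, an idea of Boyle and Dykstra (1986). Lemma 2.2 is what lets us do this when the underlying measure changes at every step.

PROOF. Put

$$D_{n,i}=\sum_{j\le i}\int p_{n,j}y_{n,j}+\sum_{j>i}\int p_{n-1,j}y_{n-1,j},$$

with terms from cycle $0$ read as $0$. By (2.5) and (2.7), step $(n,i)$ increases this quantity by at least $I(p_{n,i}\|p_{n,i-1})$. Any $p\in\mathscr E$ with $I(p\|r)<\infty$ can serve as all the $v_j$ in (2.4). Hence (2.1) and (2.5) give

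$$I(p\|p_{n,i})+D_{n,i}\le I(p\|r).\tag{2.8}$$

Thus $0\le D_{n,i}\uparrow D<\infty$, and the numbers $c_n=\sum_iI(p_{n,i}\|p_{n,i-1})$ are summable. We claim that

$$U_{n,i}:=\Big(\int p_{n,i}(y_{n,i}^-)^2\Big)^{1/2}=O(\sqrt n).\tag{2.9}$$

In case (a), Lemma 2.2 gives $\int p_{n,i}(y_{n-1,i}^-)^2\le U_{n-1,i}^2$. Also $\sqrt{p_{n,i}}\,h_{n,i}^-\le2|\sqrt{p_{n,i}}-\sqrt{p_{n,i-1}}|$, because $\ln x\le x-1$. Minkowski's inequality and (1.2) yield $U_{n,i}\le U_{n-1,i}+2\sqrt{c_n}$, with $U_{0,i}=0$. Since $\sum_{l\le n}\sqrt{c_l}=O(\sqrt n)$, we obtain (2.9).

In case (b), identify $y_{n,i}$ and $h_{n,i}$ with members of $\mathscr H_i$. By equivalence of norms there is an $\eta>0$ with $\int v|f|\ge2\eta\|f\|_\infty$ on $\mathscr H_i$. So $B=\{|h_{n,i}|\ge\eta\|h_{n,i}\|_\infty\}$ has $v(B)\ge\eta$. Applying (1.3) with $f=-1_B\ln p_{n,i}(B)-\ln2$, and then (2.8), we get $-\eta\ln p_{n,i}(B)\le I(v\|r)+\ln2$. Hence $p_{n,i}(B)\ge\eta'$ for a constant $\eta'>0$, and

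$$c_n\ge\int p_{n,i}(1-e^{-h_{n,i}/2})^2\ge\eta'\big(1-e^{-\eta\|h_{n,i}\|_\infty/2}\big)^2.$$

As $c_n\to0$, it follows that $\|h_{n,i}\|_\infty=O(\sqrt{c_n})$, and so $\|y_{n,i}\|_\infty=O(\sqrt n)$.

In case (c), $U_{n,i}^2\le\int p_{n,i}e^{-y_{n,i}}\le\int s_{n,i}$. This completes the proof of (2.9).

Now let $\mu_n=\min_ip_{n,i}$. Then $\sqrt{p_{n,i}}-\sqrt{\mu_n}\le\sum_{j=2}^t|\sqrt{p_{n,j}}-\sqrt{p_{n,j-1}}|$, a function of $L^2$ norm at most $\sqrt{tc_n}$. Also $p_{n,i}-\mu_n\le2\sqrt{p_{n,i}}(\sqrt{p_{n,i}}-\sqrt{\mu_n})$. The Cauchy–Schwarz inequality therefore gives $\|p_{n,i}-\mu_n\|_1\to0$ and

$$\int\mu_n\ln\mu_n\le\sum_i\int\mu_ny_{n,i}\le D_{n,t}+\sum_i\int(p_{n,i}-\mu_n)y_{n,i}^-\le D+2\sqrt{tc_n}\sum_iU_{n,i}.$$

Since $\sum c_n<\infty$, we have $nc_n\to0$ along a subsequence, and there the last term tends to $0$. Along a further subsequence, $\mu_n$ and all the $p_{n,i}$ converge weakly to a common limit $p^*$. Then $p^*\in\mathscr E$ and $I(p^*\|r)\le D$. By (2.8), $p^*$ is the $I$-projection, and $I(p^*\|p_{n,i})\le D-D_{n,i}\to0$. $\square$

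The nonnegative numbers $\int(p^*-p_{n,i})y_{n,i}$, $1\le i\le t$, sum to at most $D-D_{n,t}$. Thus (1.1) holds along the whole sequence.

**3. Two sets which need not meet.** Let $t=2$. The *affinity* of two distributions is $\rho(a,b)=\int\sqrt{ab}$. When it is positive, their *mean* is the distribution $m_{ab}=\sqrt{ab}/\rho(a,b)$. For any distribution $m$,

$$I(m\|a)+I(m\|b)=2I(m\|m_{ab})-2\ln\rho(a,b).\tag{3.1}$$

Let $\rho^*$ be the supremum of $\rho$ over $\mathscr E_1\times\mathscr E_2$. A pair attaining it minimizes the Hellinger distance, and will be called *closest*. If the sets meet, the means of closest pairs are exactly the members of $\mathscr E_1\cap\mathscr E_2$. In general, they take the place of the intersection.

Number the iterates consecutively, so that $q_0=r$, $q_{2n-1}=p_{n,1}$ and $q_{2n}=p_{n,2}$. For $k\ge2$, let $\rho_k$ and $m_k$ be the affinity and the mean of $q_k$ and $q_{k-1}$.

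THEOREM 3.1. *Let $\mathscr X$ be arbitrary, let $\mathscr E_1$ and $\mathscr E_2$ be submodular, and assume (2.4) with $v_1>0$ a.e.*

(i) *The affinities $\rho_k$ increase to $\rho^*$.*

*Suppose also that the mean of some closest pair has finite divergence from $r$.*

(ii) *Exactly one closest pair $(a^*,b^*)$ minimizes $I(m_{ab}\|r)$ among closest pairs, and $p_{n,1}\to a^*$, $p_{n,2}\to b^*$ in variation. Its mean $m^*$ satisfies $I(m^*\|m_k)\to0$, and*

$$0\le2\ln(\rho^*/\rho_k)\le\frac{I(m^*\|r)}{k-1},\qquad k\ge2.\tag{3.2}$$

(iii) *The pair $(a^*,b^*)$ is least favorable: for all $a\in\mathscr E_1$, $b\in\mathscr E_2$ and $K>0$,*

$$\int(a^*-Kb^*)^+\le\int(a-Kb)^+.$$

Part (iii) says that the limit pair maximizes the Bayes risk of testing $a$ against $b$, for every prior. For prescribed margins, Léger (2021) obtained an $O(1/k)$ bound of the same kind as (3.2).

By Lemma 2.4, all $q_k$ are positive a.e. Hence Lemma 2.2 applies to every member of the set $\mathscr E_{(k)}$ used at step $k$. Write $w_k$ for the correction stored at that step, with $w_0=w_{-1}=0$. Then (2.1) becomes

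$$h_k:=\ln(q_k/q_{k-1})=w_k-w_{k-2},\qquad\ln q_k=w_k+w_{k-1}.\tag{3.3}$$

For $k\ge2$, let $(a_k,b_k)$ be the pair $q_k,q_{k-1}$ with the odd-numbered iterate first, so that $(a_k,b_k)\in\mathscr E_1\times\mathscr E_2$.

LEMMA 3.1. *Under the hypotheses of part* (i), *$\rho_k$ is nondecreasing, $\sum_{k\ge3}I(m_{k-1}\|m_k)<\infty$, and*

$$\varepsilon(K):=\sup_{k\ge2}\,[a_k(a_k>Kb_k)+b_k(b_k>Ka_k)]\to0\quad\text{as }K\to\infty.\tag{3.4}$$

PROOF. Let $k\ge3$, and for real $x,c$ put $B=\{w_k<x\}$ and $C=\{w_{k-2}<x-c\}$. Apply Lemma 2.1 with $q=q_k$, $p=q_{k-2}$ and $A=B\cup C$. Together with (2.3), it gives

$$q_k(B\cap C)+q_{k-2}(B\cup C)\le q'(B)+q'(C)\le q_k(B)+q_{k-2}(C).$$

Thus $q_{k-2}(B\setminus C)\le q_k(B\setminus C)$. Integration over $x$ yields $\int q_{k-2}(c-h_k)^+\le\int q_k(c-h_k)^+$. Integrating this against $\lambda^2e^{-\lambda c}\,dc$, where $0<\lambda<1$, we obtain

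$$\int q_{k-2}e^{-\lambda h_k}\le\int q_ke^{-\lambda h_k}=\int q_k^{1-\lambda}q_{k-1}^\lambda.\tag{3.5}$$

By Hölder's inequality,

$$\int q_{k-2}^{1-\lambda}q_{k-1}^\lambda\le\Big(\int q_{k-2}e^{-\lambda h_k}\Big)^{1-\lambda}\Big(\int q_{k-1}e^{(1-\lambda)h_k}\Big)^\lambda\le\int q_k^{1-\lambda}q_{k-1}^\lambda.$$

So $\int a_k^{1-\lambda}b_k^\lambda$ is nondecreasing in $k$ for every $\lambda\in(0,1)$, and in particular so is $\rho_k$. Splitting the integral according to whether $a_k\le Kb_k$ gives

$$\int a_2^{1-\lambda}b_2^\lambda\le\int a_k^{1-\lambda}b_k^\lambda\le[a_k(a_k\le Kb_k)]^{1-\lambda}+K^{-\lambda}.$$

The left side tends to $1$ as $\lambda\downarrow0$. Taking $\lambda$ small and then $K$ large controls the first term of (3.4), and the second is symmetric.

Finally, Jensen's inequality and (3.5) with $\lambda=\frac12$ give

$$I(m_{k-1}\|m_k)\le\ln\int\frac{m_{k-1}^2}{m_k}=\ln\Big(\frac{\rho_k}{\rho_{k-1}^2}\int q_{k-2}e^{-h_k/2}\Big)\le2\ln\frac{\rho_k}{\rho_{k-1}}.$$

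These bounds sum to at most $-2\ln\rho_2$. $\square$

PROOF OF THEOREM 3.1. The quantity $D_{n,i}$ of Section 2 may now be unbounded, so we first construct a substitute. Put $\delta_k=-2\ln\rho_k$ and $\delta=-2\ln\rho^*$, so that $\delta_k\ge\delta$. Let $\alpha_0=0$, and for $k\ge1$ define

$$\alpha_k=-k\ln\int q_ke^{-w_k/k},\qquad g_k=q_ke^{(\alpha_k-w_k)/k},\qquad W_k=\alpha_k+\alpha_{k-1}-(k-1)\delta.$$

By (2.6) and Jensen's inequality, $\alpha_k$ is finite. Each $g_k$ is a distribution, and $W_1=\alpha_1=0$. Lemma 2.2 gives

$$\int pe^{(\alpha_k-w_k)/k}\le1\quad\text{for all }p\in\mathscr E_{(k)}.\tag{3.6}$$

In particular, $f_k=q_k\exp[(\alpha_{k-2}-w_{k-2})/(k-2)]$ has mass at most $1$ when $k\ge3$. Since $q_ke^{-h_k/2}=\rho_km_k$, (3.3) gives the pointwise identity

$$\alpha_k-\alpha_{k-2}-\delta_k=(k-2)\ln(g_k/f_k)+2\ln(g_k/m_k).$$

This also holds for $k=2$, with the first term on the right omitted. Integrating against $g_k$, we find

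$$W_k-W_{k-1}\ge\delta_k-\delta+2I(g_k\|m_k)\ge0.\tag{3.7}$$

As $\delta_k$ is nonincreasing,

$$W_k\ge(k-1)(\delta_k-\delta).\tag{3.8}$$

For an upper bound, take $(a,b)\in\mathscr E_1\times\mathscr E_2$ and a distribution $m$ with $I(m\|r)$, $I(m\|a)$ and $I(m\|b)$ finite. Let $z_k$ be $a$ for odd $k$ and $b$ for even $k$. By (1.3) and (3.6), $\int m(\alpha_k-w_k)\le kI(m\|z_k)$. Add the inequalities for $k$ and $k-1$, and use (3.3) together with $-\int m\ln q_k=I(m\|q_k)-I(m\|r)$. The result is

$$W_k+I(m\|q_k)-I(m\|z_k)\le I(m\|r)+(k-1)[I(m\|a)+I(m\|b)-\delta].\tag{3.9}$$

*Proof of* (i). Divide (3.9) by $k-1$ and use (3.8) to get $\lim\delta_k\le I(m\|a)+I(m\|b)$. For any pair with $\rho(a,b)>0$, we may take for $m$ the distribution $m_{ab}$ conditioned on $\{m_{ab}\le K\}$. Letting $K\to\infty$ in (3.1) gives $\lim\delta_k\le-2\ln\rho(a,b)$. Hence $\delta_k\downarrow\delta$.

*Proof of* (ii). Let $(a,b)$ be any closest pair whose mean $m$ has $I(m\|r)<\infty$. By (3.1), the bracket in (3.9) vanishes, $a$ minimizes $I(m\|\cdot)$ over $\mathscr E_1$, and $b$ minimizes it over $\mathscr E_2$. Thus

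$$0\le I(m\|q_k)-I(m\|z_k)\le I(m\|r)-W_k.\tag{3.10}$$

So $W_k$ increases to a limit $W$ with $0\le W\le I(m\|r)$. The main task is to produce a closest pair for which equality holds.

By (3.7), $\sum I(g_k\|m_k)<\infty$. With Lemma 3.1 and (1.2), this shows that the numbers $d_k=\|\sqrt{g_k}-\sqrt{g_{k-1}}\|_2$ are square summable. Put $\gamma_k=\sqrt{g_kg_{k-1}}$, so that $\int\gamma_k=1-d_k^2/2$. Substituting $w_k=\alpha_k+k\ln(q_k/g_k)$, and the same formula for $w_{k-1}$, into $\ln q_k=w_k+w_{k-1}$ gives

$$\ln g_k=\alpha_k+\alpha_{k-1}-(k-1)\delta_k+2(k-1)\ln\frac{m_k}{\gamma_k}\le W+2(k-1)\Big(\frac{m_k}{\gamma_k}-1\Big).$$

Therefore $\int\gamma_k\ln g_k\le W+(k-1)d_k^2$.

Let $\mu_k=\min(g_k,g_{k-1})$. We have $0\le\gamma_k-\mu_k\le\sqrt{g_k}\,|\sqrt{g_k}-\sqrt{g_{k-1}}|$ and $\sqrt x\,(\ln x)^-\le1$. Hence

$$\int\mu_k\ln\mu_k\le\int\mu_k\ln g_k\le W+(k-1)d_k^2+d_k.\tag{3.11}$$

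Choose a subsequence along which $kd_k^2\to0$. There the $\mu_k$ are uniformly integrable, and so are the $m_k$, because $\|m_k-\mu_k\|_1\to0$. For every $B\in\mathscr F$,

$$a_k(B)\le\sqrt K\,m_k(B)+\varepsilon(K),\qquad a_k(B)\le Kb_k(B)+\varepsilon(K),\tag{3.12}$$

and likewise with $a_k$ and $b_k$ interchanged. By (3.4) and the first inequality, $a_k$ and $b_k$ are uniformly integrable along the subsequence too.

Pass to weak limits $a^*\in\mathscr E_1$, $b^*\in\mathscr E_2$ and $m^*$ of $a_k$, $b_k$ and $m_k$. Lower semicontinuity, (3.11) and part (i) give

$$I(m^*\|r)\le W,\qquad I(m^*\|a^*)+I(m^*\|b^*)\le\lim\delta_k=\delta.$$

By (3.1), $(a^*,b^*)$ is a closest pair with mean $m^*$. So $W$ is the minimum in (ii), and this pair attains it. The second inequality in (3.12) and its counterpart show that $a^*$, $b^*$ and $m^*$ have the same null sets. The bound (3.2) is now a consequence of (3.8).

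Let $(a,b)$ be any closest pair whose mean has $I(m\|r)=W$. By (3.10), $I(m\|q_k)-I(m\|z_k)\to0$. Adding two consecutive terms and using (3.1) gives $I(m\|m_k)\to0$. Hence $m=m^*$. For odd $k$ we have $(a+q_k)/2\in\mathscr E_1$, and the minimizing property of $a$ gives

$$0\le\int m\ln\frac{a+q_k}{2\sqrt{aq_k}}\le\tfrac12[I(m\|q_k)-I(m\|a)]\to0.$$

Thus $q_k/a\to1$ in $m^*$-probability along odd $k$. This applies to $a^*$ as well, so $a=a^*$ on $\{m^*>0\}$. That set carries all the mass of $a^*$, and hence $a=a^*$. Bounded convergence now gives

$$\|q_k-a^*\|_1=2\int a^*(1-q_k/a^*)^+\to0.$$

The same argument for even $k$ gives $b=b^*$ and $q_k\to b^*$.

*Proof of* (iii). We have $g_k\to m^*$ in variation. Also $\alpha_k/k\to\delta/2$, because $\alpha_k-\alpha_{k-2}=\delta+W_k-W_{k-1}\to\delta$. On $\{m^*>0\}$ put $\ell=\frac12\ln(a^*/b^*)$. There $w_k/k=\alpha_k/k+\ln(q_k/g_k)$ converges in measure to $\ell$ along odd $k$, and to $-\ell$ along even $k$.

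Write $K=e^{2x}$ and take $x<x'<x''$. For odd $k$, put $T_k=\{w_k\ge kx''\}$ and $T_k'=\{w_{k+1}<-(k+1)x'\}$. On $T_k\setminus T_k'$ we have $\ln q_{k+1}\ge k(x''-x')-x'$. By Markov's inequality the $R$-measure of this set tends to $0$, and hence so does its $b$-measure. Using (2.3) twice,

$$\int(a-Kb)^+\ge a(T_k)-Kb(T_k)\ge q_k(T_k)-Kq_{k+1}(T_k')-o(1).$$

The lower limit of the right side is at least $a^*(\ell>x'')-Kb^*(\ell>x)$. As $x''\downarrow x$, this tends to $\int(a^*-Kb^*)^+$. $\square$

COROLLARY 3.1. *If $\mathscr X$ is finite and each of two submodular sets has a member with the same support as $R$, then all the conclusions of Theorem 3.1 hold.*

PROOF. These members satisfy (2.4). A closest pair exists by compactness, and every distribution has finite divergence from $r$. $\square$

Part (i) has a converse, in the spirit of the characterizations of 2-alternating capacities by Huber and Strassen (1973) and Bednarski (1982). Here we write distributions as probability vectors. Note that a singleton is submodular.

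PROPOSITION 3.1. *Let $\mathscr X$ be finite, and let $\mathscr E_1$ be a nonempty compact, convex set of strictly positive probability vectors. Suppose that $\rho_k\to\rho^*$ whenever $\mathscr E_2=\{b\}$ and $R=b$, with $b$ strictly positive. Then $\mathscr E_1$ is submodular.*

PROOF. Let $a$ be the $I$-projection of $b$ onto $\mathscr E_1$. Inductively $\ln(a/s_{n,1})=n\ln(a/b)$, so the first order condition gives $p_{n,1}=a$ for all $n$. By hypothesis, $a$ therefore maximizes $\rho(\cdot,b)$ over $\mathscr E_1$.

For any $a\in\mathscr E_1$, let $N(a)$ be the convex cone of vectors $y$ such that $a$ minimizes $p\cdot y$ over $\mathscr E_1$. If $y\in N(a)$ and $\lambda>0$, then $a$ is the $I$-projection of $b\propto ae^{-2\lambda y}$. The first order condition for $\rho(\cdot,b)$ gives $-e^{-\lambda y}\in N(a)$.

Suppose $y$ has distinct coordinates. The vectors $e^{-\lambda y}$ then span the whole space, by Vandermonde's determinant. Hence the minimizer $a(y)$ is unique, and $N(a(y))$ has interior points. Cones of distinct points have disjoint interiors, so $a(y)$ takes only countably many values. It is also continuous, by uniqueness and compactness. It is therefore constant on each connected region where the coordinates of $y$ have a fixed strict order. By passage to the limit, this constant maximizes $p(B)$ over $\mathscr E_1$ for every initial segment $B$ of the order.

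Put $\kappa(B)=\max_{\mathscr E_1}p(B)$. An order having $B\cap C$ and $B\cup C$ as initial segments gives

$$\kappa(B\cap C)+\kappa(B\cup C)=a(B)+a(C)\le\kappa(B)+\kappa(C).$$

If a probability vector $p$ has $p(B)\le\kappa(B)$ for all $B$, summation by parts gives $p\cdot y\ge a(y)\cdot y$ for all $y$ with distinct coordinates. These $y$ are dense, so $p\in\mathscr E_1$ by separation. $\square$

**4. Examples.** Let $\mathscr X$ be a product space, and let $\nu$ be a finite measure on the events determined by some group of coordinates. Each of the following restrictions on that margin is submodular.

- The margin is at most $\nu$, or equals $\nu$ when $\nu$ is a probability: take $\kappa=\nu$.
- The margin is at least $\nu$, as in a contamination neighborhood: take $\kappa(B)=1-\nu(B^c)$.
- The margin is within $\varepsilon$ of a probability $\nu$ on every event: take $\kappa=\nu+\varepsilon$.
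- The margin is stochastically smaller (larger) than a probability $\nu$ for some partial order: take $\kappa=\nu$ on the measurable upper (lower) sets.

Our first example is consistent. Under $R$, let $\xi$ and $\eta-\xi$ be independent standard normal variables. Let $\mathscr E_1$ require $|\xi|$ to be stochastically smaller than $|N(0,1/3)|$, and let $\mathscr E_2$ require $|\eta|$ to be stochastically larger than $|N(0,4)|$.

Fitting these two normal margins in turn gives $y_{1,1}=\text{const}-\xi^2$ and $y_{1,2}=\text{const}+\eta^2/4$. The fits are the $I$-projections, since the orderings give $\int py_{1,i}\ge\int p_{1,i}y_{1,i}$ on $\mathscr E_i$. But $\eta$ is $N(0,2)$ under $R$, so

$$\int s_{2,1}=\int e^{y_{1,2}}=\infty.$$

The bounded mass condition of Dykstra and Bhattacharya thus fails in the second cycle. Theorem 2.1 still gives convergence, because the product of the two normal margins is feasible and has finite divergence.

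Our second example is inconsistent. Let $R$ be a law for $(\xi,\eta)$ concentrated on the squares

$$S_1=[0,\tfrac12]^2,\qquad S_2=(\tfrac12,1]\times[0,\tfrac12],\qquad S_3=(\tfrac12,1]^2,$$

with Lebesgue density bounded away from $0$ and $\infty$ there. Let $\mathscr E_1$ require $\xi$ to be stochastically smaller than the law with density $3/2$ on $[0,\frac12]$ and $1/2$ on $(\frac12,1]$. Let $\mathscr E_2$ require $\eta$ to be stochastically larger than the law with these two values interchanged. The laws which are uniform on each square, with masses $(\frac34,\frac18,\frac18)$ and $(\frac18,\frac18,\frac34)$, verify (2.4).

Every pair has $a(S_1)\ge\frac34$ and $b(S_1\cup S_2)\le\frac14$, so the sets are disjoint. The Cauchy–Schwarz inequality on $S_1$ and on its complement shows that $\rho^*=\sqrt3/2$. It also shows that the closest pairs are

$$a=\tfrac34u_1+\tfrac14u_3,\qquad b=\tfrac14u_1+\tfrac34u_3,$$

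where $u_j$ is any distribution on $S_j$ under which $\xi$ is stochastically smaller, and $\eta$ stochastically larger, than under the uniform law on $S_j$. The mean of such a pair is $(u_1+u_3)/2$. By Theorem 3.1, the procedure converges in variation to the pair in which each $u_j$ is the $I$-projection of $R(\cdot\mid S_j)$ under these two orderings.
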